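# Critical Slowing Down of the Equi-Energy Sampler and Other Tempering Algorithms on the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equi-energy (EE) sampler has been reported to have a dynamic exponent of about 0.68 on the critical two-dimensional Ising model, against 2.17 for the Metropolis algorithm. We prove that its exponent is at least 2 when efficiency is measured by the long-run mean squared error per spin update. On a large $L\times L$ torus, at the critical temperature or any fixed lower temperature, one effectively independent sample of the magnetization costs at least $cL^2/(\log L)^{20}$ sweeps. We assume that the local moves are reversible random-site spin updates with eigenvalues bounded away from $-1$. The bound is uniform in the number of chains and in all tuning parameters, and the auxiliary chains may target arbitrary positive functions of the energy. It also holds for parallel tempering, for population annealing, and for simulated tempering and multicanonical sampling with fixed weights. The proof constructs one observable that is correlated with the magnetization and is slow at all energies simultaneously.

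**Key words and phrases**

Asymptotic variance; critical slowing down; dynamic exponent; equivalence of ensembles; Monte Carlo methods; tempering

## 1 Introduction

Many questions in statistical physics and statistical inference come down to averaging a function under a Boltzmann distribution

$$\pi(x)\propto \exp(-h(x)/T), \tag{1.1}$$

with energy $h$ and temperature $T$. Local algorithms meet two obstacles. At low temperature they are trapped in modes. At a continuous phase transition they suffer critical slowing down: on a lattice of side $L$, the number of sweeps needed for one effectively independent sample grows like $L^z$. For the Metropolis algorithm on the two-dimensional Ising model, the dynamic exponent $z$ is about 2.17 (Nightingale and Blöte, 1996).

Several algorithms attack the first obstacle by making local moves under modified distributions. They include parallel tempering (Geyer, 1991), simulated tempering (Marinari and Parisi, 1992), multicanonical sampling (Berg and Neuhaus, 1992), population annealing (Hukushima and Iba, 2003) and the equi-energy (EE) sampler (Kou, Zhou, and Wong, 2006). We ask whether they also remove the second.

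We first recall the EE sampler. Energy levels $H_0<\dots<H_K<H_{K+1}=\infty$, with $H_0\le\min h$, divide the state space into rings $D_j=\{H_j\le h<H_{j+1}\}$. Chain $X^i$ targets $\pi_i\propto\exp(-\max(h,H_i)/T_i)$, or simply $\pi_i\propto\exp(-h/T_i)$, and has a local kernel $P_i$. An iteration of $X^K$ consists of $q$ steps of $P_K$. For $i<K$, an iteration of $X^i$ consists of $q$ steps of $P_i$ with probability $1-p_{ee}$, where $0<p_{ee}<1$. Otherwise the chain draws $y$ uniformly from the stored states of $X^{i+1}$ in the ring of its current state $x$, and jumps to $y$ with probability

$$\alpha^i_{xy}=\min\Big(1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\Big). \tag{1.2}$$

It stays at $x$ if there is no such stored state. Chain $X^{i+1}$ starts $N$ iterations before $X^i$, and each chain stores all its states after a burn-in of $N_0\le N$ iterations. Expectations under $\pi_0$ are estimated by averaging the first $n$ stored states of $X^0$.

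Hua and Kou (2011) proved that this non-Markov algorithm is ergodic on countable spaces and posed its convergence rate as an open problem. They also measured $z=0.678\pm0.054$ for it on the critical Ising model. This would mean that memory alone removes most of the critical slowing down. We prove that no tuning of the sampler brings the exponent below 2, provided the exponent is defined through the long-run error of the estimates and the local moves satisfy the assumptions of Section 2.

Central limit theorems for interacting chains were given by Atchadé (2010), Bercu, Del Moral, and Doucet (2012), and Fort, Moulines, Priouret, and Vandekerkhove (2014). Atchadé showed that a simplified EE sampler has at least the asymptotic variance of its limiting kernel. That comparison gives no general bound on $z$, because the limiting kernel can be very fast (Section 4.2). Exponential lower bounds are known at the first-order transition of the mean-field Potts model, for tempering (Bhatnagar and Randall, 2016) and for the EE sampler (Ebbers and Löwe, 2019). For a continuous transition, Fernández, Marinari, and Ruiz-Lorenzo (1994) gave heuristic and numerical evidence that simulated tempering does not change $z$.

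For a single chain at a single temperature, using the magnetization as a test function gives $z\ge7/4$ (Halperin, 1973; Lubetzky and Sly, 2012). Masaoka, Soejima, and Watanabe (2025) raised this to $z\ge2$ for the relaxation time, which is the best published bound known to us. Their result does not apply to tempering, since a function that is slow at the critical temperature may be fast at another one. Our main work is to construct a function that is slow under every distribution that depends only on the energy.

Section 2 gives the assumptions and Section 3 proves the main theorem. Section 4 returns to the simulation of Hua and Kou.

## 2 Notation and assumptions

Let $\pi_0,\dots,\pi_K$ be distributions on a finite set $\mathcal X$, with transition matrices $P_0,\dots,P_K$. Write $\langle\cdot,\cdot\rangle_i$ for the inner product of $L^2(\pi_i)$.

For the Ising model, $\mathcal X=\{-1,1\}^{\mathbb T}$ with $\mathbb T=(\mathbb Z/L\mathbb Z)^2$. For an edge $e=xy$ put $\sigma_e=\sigma_x\sigma_y$, and let

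$$U(\sigma)=-h(\sigma)=\sum_e\sigma_e,\qquad m(\sigma)=L^{-2}\sum_x\sigma_x,\qquad \mu_\beta\propto e^{\beta U}.$$

The critical point is $\beta_c=\frac12\log(1+\sqrt2)$, and $\mu_c=\mu_{\beta_c}$. We write $\sigma^v$ for $\sigma$ with the spin at $v$ reversed, and $\Sigma_v$ for the sum of the four spins adjacent to $v$. A *single-spin kernel* either stays at $\sigma$ or moves to some $\sigma^v$, and satisfies $P(\sigma,\sigma^v)\le L^{-2}$.

**Assumptions.**

- **A.** Each $\pi_i$ is positive. Each $P_i$ is irreducible and reversible with respect to $\pi_i$, and its eigenvalues are at least $-1+\kappa$, where $0<\kappa\le1$.
- **B.** The target is $\pi_0=\mu_{\beta_0}$, and each $\pi_i(\sigma)$ is a function of $U(\sigma)$.
- **C.** Each $P_i$ is a single-spin kernel. This is not required of levels with $\pi_i=\mu_\beta$ and $0\le\beta\le\beta_c-(\log L)^{25}/L$.

The exempt levels in (C) may use cluster moves or even exact independent samples. Heat-bath kernels are averages of projections, so they satisfy (A) with $\kappa=1$. Metropolis kernels are treated in Lemma 4.1.

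**Definition 2.1.** A *call* names a level $i$ and a state $x$, and returns a fresh draw from $P_i(x,\cdot)$. A *scheme* for estimating $\pi_0(f)$ is a sequence of randomized procedures, the $n$th of which makes at most a constant times $n$ calls and outputs a number $\hat f_n$. The calls and the output may depend on all earlier answers in any way.

Tempering algorithms remain correct when all the $\pi_i$ are multiplied by the same function, as long as the local kernels are adjusted. To express this, fix $\phi:\mathcal X\to\mathbb R$ and let $\pi_i^\varepsilon\propto\pi_ie^{\varepsilon\phi}$. By (A), $I+P_i$ is invertible. For small $\varepsilon$, the implicit function theorem therefore gives positive functions $g_{i,\varepsilon}$, smooth in $\varepsilon$, with $g_{i,0}=1$ and $g_{i,\varepsilon}\,P_ig_{i,\varepsilon}=e^{\varepsilon\phi}$. The matrix

$$P_i^\varepsilon(x,y)=P_i(x,y)\,\frac{g_{i,\varepsilon}(y)}{P_ig_{i,\varepsilon}(x)} \tag{2.1}$$

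is reversible with respect to $\pi_i^\varepsilon$. Let $\mathbb E_\varepsilon$ denote expectation when the procedure is unchanged but its calls are answered by $P_i^\varepsilon$, and let $\mathbb E=\mathbb E_0$.

**Definition 2.2.** A scheme is *regular* if the following hold.

- **R1.** The expected number of calls naming $(i,x)$ is $nw_i\pi_i(x)+o(n)$, for constants $w_i\ge0$ with $W=\sum_iw_i>0$.
- **R2.** For every $\phi$ and every real $t$, with $\varepsilon=t/\sqrt n$, we have $\mathbb E_\varepsilon\hat f_n=\pi_0^\varepsilon(f)+o(n^{-1/2})$.

Condition R2 excludes estimators that use closed-form knowledge of the target, such as the identity $\mu_\beta(m)=0$. We measure a regular scheme by

$$V(f)=W\liminf_{n\to\infty}n\,\mathbb E\big(\hat f_n-\pi_0(f)\big)^2,\qquad \tau(f)=\frac{V(f)}{2L^2\operatorname{Var}_{\pi_0}(f)}. \tag{2.2}$$

Thus $2\tau(f)$ is the number of sweeps, summed over all chains, that is worth one independent sample. Jumps, swaps and storage are not charged. For a single Markov chain, $\tau(f)$ is the usual integrated correlation time in sweeps.

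## 3 Critical Slowing Down of the EE Sampler

**Theorem 3.1.** *Fix $\beta_0\ge\beta_c$. There are $c>0$ and $L_0$, depending only on $\beta_0$, such that under Assumptions (A)–(C) every regular scheme satisfies*

$$\tau(m)\ \ge\ c\,\kappa\,\frac{L^2}{(\log L)^{20}},\qquad L\ge L_0 .$$

*If $\beta_0=\beta_c$, the same bound holds for $\tau(|m|)$. In particular, these bounds hold for the EE sampler, however its number of chains, temperatures, energy levels and parameters $p_{ee},q,N,N_0$ depend on $L$. They also hold for the other algorithms in Lemma 3.3.*

We first reduce the theorem to finding one function that is slow for all the $P_i$. We then compare energy shells with Boltzmann distributions, and finally construct the function.

### 3.1 Reduction to a test function

This subsection uses only (A), and its constants may depend on the state space and the scheme. Put

$$\mathcal I_i(\phi)=\langle\phi,(I-P_i)(I+P_i)^{-1}\phi\rangle_i\ \le\ \kappa^{-1}\langle\phi,(I-P_i)\phi\rangle_i. \tag{3.1}$$

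The next lemma is a Cramér–Rao inequality. Information bounds for one reversible chain appear in Greenwood and Wefelmeyer (1999). Treating the common baseline measure as the unknown parameter is an idea of Kong, McCullagh, Meng, Nicolae, and Tan (2003). Rosta and Hummer (2009) found a related efficiency formula for replica exchange in a two-state model.

**Lemma 3.2.** *For every regular scheme and every nonconstant $\phi$,*

$$V(f)\ge\frac{\operatorname{Cov}_{\pi_0}(f,\phi)^2}{\max_i\mathcal I_i(\phi)}.$$

**PROOF:** Let $\varepsilon=t/\sqrt n$ with $0<t\le1$. The derivative of $g_{i,\varepsilon}$ at $\varepsilon=0$ is $g_i=(I+P_i)^{-1}\phi$. If the $k$th call names $(i,x)$ and returns $y$, set

$$\xi_k=\frac{P_i^\varepsilon(x,y)}{P_i(x,y)}-1=\varepsilon\big(g_i(y)-P_ig_i(x)\big)+O(\varepsilon^2).$$

Set $\xi_k=0$ once the procedure has stopped. The likelihood ratio $\Lambda_k=\prod_{j\le k}(1+\xi_j)$ is a martingale, and $\mathbb E\Lambda_k^2\le(1+C\varepsilon^2)^{Cn}\le e^{C't^2}$. Hence $\mathbb E|\Lambda_k^2-1|=O(t)$.

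Since $\langle g_i,(I-P_i^2)g_i\rangle_i=\mathcal I_i(\phi)$, condition R1 shows that the final value $\Lambda$ satisfies

$$\mathbb E(\Lambda-1)^2=\sum_k\mathbb E[\Lambda_{k-1}^2\xi_k^2]\le t^2\sum_iw_i\mathcal I_i(\phi)+O(t^3)+o(1).$$

By R2,

$$\mathbb E\big[(\hat f_n-\pi_0(f))(\Lambda-1)\big]=\mathbb E_\varepsilon\hat f_n-\mathbb E\hat f_n=\frac{t}{\sqrt n}\operatorname{Cov}_{\pi_0}(f,\phi)+o(n^{-1/2}).$$

Apply the Cauchy–Schwarz inequality, let $n\to\infty$, and then let $t\to0$. ∎

**Lemma 3.3.** *The following schemes, with their usual empirical estimators, are regular:*

1. *the EE sampler;*
2. *parallel tempering, and simulated tempering and multicanonical sampling with fixed weights, each run as an irreducible Markov chain;*
3. *population annealing with $n$ particles and multinomial resampling, started from calls to $P_K(x,\cdot)=\pi_K$.*

**PROOF:** The probabilities (1.2) do not change when each $\pi_i$ is replaced by $\pi_i^\varepsilon$. So under $\mathbb E_\varepsilon$ the EE sampler is an EE sampler for $(\pi_i^\varepsilon,P_i^\varepsilon)$ with the original rings. We drop $\varepsilon$ from the notation. All constants below are uniform for small $\varepsilon$, by continuity.

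Let $\hat\pi^i_n$ be the empirical distribution of the first $n$ stored states of $X^i$. We claim that

$$\mathbb E\|\hat\pi_n^i-\pi_i\|^2\le \frac Cn,\qquad \|\mathbb E\hat\pi_n^i-\pi_i\|\le \frac{C\log^{K-i}(n+1)}{n}. \tag{3.2}$$

This is standard for the Markov chain $X^K$. Suppose it holds for $i+1$.

Given the hotter chains, $X_t=X^i_t$ is Markov. Its kernel $\mathcal K_t$ is a function of the empirical distribution $\pi_{i+1}+\delta_t$ of the available stored states, and $\|\delta_{t+1}-\delta_t\|\le C/(t+1)$. This function is bounded, and it is smooth near $\pi_{i+1}$. Its value at $\pi_{i+1}$ is an irreducible kernel $S^i$ that preserves $\pi_i$.

Given $f$, solve $(I-S^i)g=f-\pi_i(f)$. Taylor's theorem gives $(\mathcal K_t-S^i)g(x)=A(x)\cdot\delta_t+O(\|\delta_t\|^2)$ for some vector-valued $A$. Summing over the $n$ stored times,

$$\sum_t\big(f(X_t)-\pi_i(f)\big)=O(1)+\sum_t\big[g(X_{t+1})-\mathcal K_tg(X_t)\big]+\sum_t\big[A(X_t)\cdot\delta_t+O(\|\delta_t\|^2)\big].$$

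The first sum on the right is a martingale with bounded increments. The second has $L^2$ norm $O(\sqrt n)$ by the induction hypothesis. This proves the first half of (3.2).

For the second half, write $A=\pi_i(A)+(I-S^i)G$. Then

$$\mathbb E[A(X_t)\cdot\delta_t]=\pi_i(A)\cdot\mathbb E\delta_t+\mathbb E\big[G(X_t)\cdot\delta_t-G(X_{t+1})\cdot\delta_{t+1}\big]+O\big(1/(t+1)\big).$$

The middle term telescopes, so the sum over $t$ is $O(\log^{K-i}(n+1))$. This proves (3.2), which implies R1 and R2.

The acceptance probabilities and normalized importance weights of the other algorithms are also unchanged by the tilt. In case 2, ergodic averages of a finite irreducible chain have bias and mean squared error $O(1/n)$. By Taylor's theorem, so do the bounded ratios of such averages that serve as estimators.

In case 3, given the previous population, the particles at level $i$ are independent. Their law is a smooth function of the previous empirical distribution, and this function sends $\pi_{i+1}$ to $\pi_i$. Induction and Taylor's theorem again give bias and mean squared error $O(1/n)$. Conditions R1 and R2 follow in both cases. ∎

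### 3.2 Properties of the energy shells

From now on $L$ is large, and $c,C$ depend only on $\beta_0$. Put

$$\ell=\log L,\qquad \eta=\ell^{24}/L,\qquad \rho=2\lfloor L/\ell^{16}\rfloor,\qquad R=\lfloor L/\ell^{80}\rfloor .$$

A quantity is *negligible* if it is at most $Ce^{-c\ell^8}$.

Let $B_r(x)$ be the ball of radius $r$ in the maximum norm, $B_r=B_r(0)$ and $B=B_{2R+1}$. Let $U_B$ be the sum of $\sigma_e$ over the edges touching $B$. We write $\langle\cdot\rangle^\xi_{\beta,r}$ for the Ising measure on $B_r$ with boundary condition $\xi$, including plus ($+$) and free ($\mathrm f$). We abbreviate $\langle\cdot\rangle^\xi_{\beta_c,2R+1}$ to $\langle\cdot\rangle^\xi$.

We use the Griffiths, FKG, GHS and Lebowitz inequalities (Friedli and Velenik, 2017; Lebowitz, 1974) and the basic properties of the random-cluster, or FK, representation (Grimmett, 2006). We also use three published facts.

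- **F1.** $\langle\sigma_0\rangle^+_{\beta_c,r}\asymp r^{-1/8}$, and $\langle\sigma_0\sigma_y\rangle^{\mathrm f}_{\beta_c,r}\ge cr^{-1/4}$ for $r/4\le\|y\|\le r/2$ (Chelkak, Hongler, and Izyurov, 2015, Theorems 1.1 and 1.2).
- **F2.** At $\beta_c$, FK crossing probabilities of rectangles of bounded aspect ratio are bounded away from 0 and 1, uniformly in the size and the boundary condition (Duminil-Copin, Hongler, and Nolin, 2011, Theorem 1).
- **F3.** On $\mathbb Z^2$, for $\beta<\beta_c$, we have $\langle\sigma_0\sigma_y\rangle_\beta\le(e^{2\beta}\tanh\beta)^{\|y\|}\le e^{-4(\beta_c-\beta)\|y\|}$. The nearest-neighbor correlation $\omega(\beta)$ satisfies $|\omega(\beta)-\omega(\beta')|\le C\delta\log(1/\delta)$ for $|\beta-\beta'|\le\delta\le1/2$. These follow from the exact solution (McCoy and Wu, 1973), with Messager and Miracle-Solé (1977) for $y$ off the axes.

By F1 and monotonicity in the boundary condition,

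$$\mu_c(\sigma_0\sigma_y)\le C(1+\|y\|)^{-1/4},\qquad \mu_c(m^2)\asymp L^{-1/4}. \tag{3.3}$$

By GHS, $\langle\sigma_0\rangle^+_{\beta,r}$ is at most the linear response of the free measure to the boundary field. By F3 this is at most $Cre^{-4(\beta_c-\beta)r}$ when $\beta<\beta_c$. So for small $\delta$ and $\beta\le\beta_c-\delta$, whatever the FK configuration outside $B_r(x)$,

$$\Pr(\text{an open path joins }x\text{ to distance }r)\le Cre^{-c\delta r}. \tag{3.4}$$

By duality, the same bound holds for dual paths when $\beta\ge\beta_c+\delta$.

Let $u(\beta)=\mu_\beta(U)$. By Griffiths' inequality, $u'(\beta)\ge\sum_e\operatorname{Var}(\sigma_e)\ge cL^2$ on $[0,\beta_0+4]$. Since $\mu_\beta(e^{\pm tU})\le e^{\pm tu(\beta\pm t)}$, for arguments in this interval and $t>0$ we have

$$\mu_\beta\big(U\ge u(\beta+2t)\big)\le e^{-ct^2L^2},\qquad \mu_\beta\big(U\le u(\beta-2t)\big)\le e^{-ct^2L^2}. \tag{3.5}$$

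One spin flip changes $U$ by $0$, $\pm4$ or $\pm8$. For a value $E$ of $U$, let $\lambda_E$ be the uniform distribution on the shell $\{U=E\}$. Every distribution allowed by (B) is a mixture of the $\lambda_E$. The conditioning on a sublattice in the next proof goes back to Dobrushin and Tirozzi (1977).

**Lemma 3.4.** *Let $\beta_c/2\le\beta\le\beta_0+3$.*

*(i) Let $\ell^2/L\le\delta\le L^{-1/2}$, and let $\nu$ be a zero-field Ising measure on $\mathbb T$ whose edge couplings are all within $\delta$ of $\beta$. Then $|\nu(\sigma_e)-\omega(\beta)|\le C\delta\ell$ for every edge $e$. If $\delta\ge\eta$ and $e$ touches $B$, the same holds on $B_\rho$ with plus boundary condition.*

*(ii) If $\ell^3\le a\le\ell^{30}$ and $|E-u(\beta)|\le aL$, then $\mu_\beta(U=E)\ge e^{-Ca^2}$.*

*(iii) Let $u(\beta_c-2\eta)\le E\le u(\beta_c+2\eta)$, and let $0\le G\le L^2$ depend only on the spins in $B$. Then $\lambda_E(G)\le4\max_\xi\langle G\rangle^\xi$, up to a negligible additive error.*

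**PROOF:** (i) Choose $\beta^\pm\in\{\beta\pm\delta,\beta\pm3\delta\}$ at distance at least $\delta$ from $\beta_c$. Center a box of radius $r$ at an endpoint of $e$, with $r=\lfloor L/4\rfloor$ on the torus and $r=\rho/2$ on $B_\rho$. Griffiths' inequality gives

$$\langle\sigma_e\rangle^{\mathrm f}_{\beta^-,r}\le\nu(\sigma_e)\le\langle\sigma_e\rangle^+_{\beta^+,r}.$$

At each of $\beta^\pm$, the value $\omega(\beta^\pm)$ lies between the free and plus expectations. By the usual coupling of the free and wired FK measures, these differ by at most a constant times the wired probability that $e$ is joined to the boundary. The dual statement holds as well. Since $\delta r\ge c\ell^2$, (3.4) bounds the difference by $1/L$. Now apply F3.

(ii) Fix a set $A$ of at least $L^2/10$ sites outside $B_{2R+2}$, at mutual distance at least 3. Let $A'=\{v\in A:|\Sigma_v|=2\}$, which is determined by the spins outside $A\cup B$. The sites of $A$ have disjoint neighborhoods, and each lies in $A'$ with probability at least $c$ given all spins outside its neighborhood. Hence $|A'|\ge cL^2$ except with probability $e^{-cL^2}$.

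Given the spins outside $A'$, we have $U=\text{const}+4Y$, where $Y$ is binomial with parameters $|A'|$ and $e^{2\beta}/(2\cosh2\beta)$. Let $b(\cdot)$ be its mass function and $\bar Y$ its mean.

With $t=\ell^2/L$, part (i) gives $\log\mu_\beta(e^{\pm t(U-u(\beta))})\le Ct^2L^2\ell$. So $|U-u(\beta)|\le CL\ell^3$ with probability at least $0.9$. Also $|Y-\bar Y|\le2L$ with probability at least $0.9$. Thus, with probability at least $1/2$, we have $|A'|\ge cL^2$ and the conditional mean of $U$ is within $CaL$ of $E$.

On that event, $U=E$ means $Y=k$ for an integer $k$ with $|k-\bar Y|\le CaL$. Stirling's formula gives $b(k)\ge cL^{-1}e^{-Ca^2}$, which proves (ii).

(iii) By (i), $|E-u(\beta_c)|\le CL\ell^{25}$. So $\mu_c(U=E)\ge e^{-C\ell^{50}}$ by (ii). Part (i) with $\delta=1/R$ gives $\log\mu_c(e^{\pm(U_B-\mu_c(U_B))/R})\le C\ell$. Therefore the event

$$\mathcal N=\{|U_B-\mu_c(U_B)|\le R\ell^{52}\}$$

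fails with probability at most $e^{-c\ell^{52}}$.

Let $\mathcal H$ be the configuration outside $A'\cup B$. Given $\mathcal H$, the configuration $\sigma_B$ has law $\langle\cdot\rangle^\xi$ for some $\xi$ and is independent of $Y$. Moreover $U=\text{const}+U_B+4Y$. Hence $\mu_c(U=E\mid\mathcal H,\sigma_B)=b(k(\sigma_B))$ for an integer $k(\sigma_B)$, which varies by at most $R\ell^{52}\le L\ell^{-28}$ on $\mathcal N$.

Suppose $|A'|\ge cL^2$ and $|k-k'|\le L\ell^{-28}$. If $|k-\bar Y|>L\ell^{26}$, then $b(k)\le e^{-c\ell^{52}}$. Otherwise the ratios of consecutive binomial probabilities give $|\log(b(k)/b(k'))|\le C\ell^{-2}$. In both cases,

$$b(k)\le2b(k')+e^{-c\ell^{52}}.$$

Outside an event of probability $Ce^{-c\ell^{52}}$, we have both $|A'|\ge cL^2$ and $\mu_c(\mathcal N\mid\mathcal H)\ge1/2$. For such $\mathcal H$, averaging the last inequality over $k'=k(\sigma_B')$ with $\sigma_B'\in\mathcal N$ gives

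$$b(k(\sigma_B))\le4\mu_c(U=E\mid\mathcal H)+e^{-c\ell^{52}}\quad\text{on }\mathcal N .$$

It follows that

$$\mu_c(G;U=E)\le4\max_\xi\langle G\rangle^\xi\,\mu_c(U=E)+CL^2e^{-c\ell^{52}}.$$

Divide by $\mu_c(U=E)$. ∎

### 3.3 An observable that is slow at every energy

Write $\Gamma g(\sigma)=\sum_v(g(\sigma^v)-g(\sigma))^2$. We first replace $\sigma_0$ by a slowly varying function with the same mean under every boundary condition. The estimate (3.6) below uses the argument of Anshu, Arad, and Vidick (2016) for the detectability lemma, which also underlies Masaoka, Soejima, and Watanabe (2025).

**Lemma 3.5.** *There is an odd increasing function $\psi$ of the spins in $B$ such that $|\psi|\le CR^{-1/8}$ and, for every $\xi$,*

$$\langle\psi\rangle^\xi=\langle\sigma_0\rangle^\xi,\qquad \langle\Gamma\psi\rangle^\xi\le CR^{-9/4}.$$

**PROOF:** Work in $L^2(\langle\cdot\rangle^\xi)$. For $v\in B$, let $Q_v$ be the conditional expectation given all spins except $\sigma_v$. These orthogonal projections commute for nonadjacent sites.

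For $R\le r\le2R$, let $\psi_r$ be the conditional expectation of $\sigma_0$ given the spins outside $B_r$. It depends only on the layer $\|v\|=r+1$. For $r<2R$, list this layer as $v_1,\dots,v_J$ and put

$$g_0=\psi_r,\qquad g_k=Q_{v_k}g_{k-1},\qquad \tilde\psi_r=g_J,\qquad \psi=\frac1R\sum_{r=R}^{2R-1}\tilde\psi_r .$$

By the Markov property, these functions do not depend on $\xi$. The conditional expectations used here preserve means, oddness and monotonicity. Also $|\psi|\le\langle\sigma_0\rangle^+_{\beta_c,R}\le CR^{-1/8}$.

Fix $r$ and $v\in B$, and follow $\|(I-Q_v)g_k\|$ as $k$ grows. It vanishes at $k=0$ if $v$ is not in the layer, and at the step with $v_k=v$ otherwise. A step with $v_k$ not adjacent to $v$ does not increase it. A step with $v_k$ adjacent to $v$ increases it by at most $\|g_k-g_{k-1}\|$. Every site has four neighbors, so

$$\sum_v\|(I-Q_v)\tilde\psi_r\|^2\le16\sum_k\|g_k-g_{k-1}\|^2=16\big(\|\psi_r\|^2-\|\tilde\psi_r\|^2\big)\le16\big(\|\psi_r\|^2-\|\psi_{r+1}\|^2\big). \tag{3.6}$$

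The last step holds because $\psi_{r+1}$ is a conditional expectation of $\tilde\psi_r$.

The function $\tilde\psi_r$ depends only on sites with $r\le\|v\|\le r+2$. So each site affects at most three terms of $\psi$, and (3.6) telescopes to give

$$\sum_v\|(I-Q_v)\psi\|^2\le48R^{-2}\|\psi_R\|^2\le CR^{-9/4}.$$

The conditional probabilities of single spins are bounded below, so the left side is at least $c\langle\Gamma\psi\rangle^\xi$. ∎

Let $\psi_x$ be the translate of $\psi$ centered at $x$, and define

$$\Phi=L^{-2}\sum_x\psi_x,\qquad \theta=\big(\mu_c(m^2)/8\big)^{1/2}\asymp L^{-1/8}.$$

At low energies we use a geometric order parameter instead of $\Phi$. A *circuit at $x$* is a nearest-neighbor circuit in $B_\rho(x)\setminus B_{\rho/2}(x)$ that surrounds $B_{\rho/2}(x)$. If $\rho/2<\|x-y\|\le\rho$, then any circuits at $x$ and at $y$ share a site, because their interiors overlap and neither contains the other.

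Put $s(\sigma)=1$ if there is a circuit of plus spins at every $x$, put $s(\sigma)=-1$ if there is a circuit of minus spins at every $x$, and put $s(\sigma)=0$ otherwise. The intersection property shows that $s$ is well defined. Applying it to two boxes that avoid a given site $v$ gives

$$s(\sigma)s(\sigma^v)\ne-1. \tag{3.7}$$

**Lemma 3.6.** *The following probabilities are negligible:*

*(i) $\mu_\beta(|\Phi|>\theta)$, for $\beta_c-3\eta\le\beta\le\beta_c-\eta$;*

*(ii) $\mu_\beta(s=0)$, for $\beta\ge\beta_c+\eta$;*

*(iii) $\mu_\beta(s\Phi<2\theta)$, for $\beta_c+\eta\le\beta\le\beta_c+3\eta$.*

**PROOF:** Fix a set $Z$ of at least $c(L/\rho)^2$ sites at mutual distance at least $2\rho+2$, and let $\Phi_Z=|Z|^{-1}\sum_{x\in Z}\psi_x$. Since $\Phi$ is the average of the $L^2$ translates of $\Phi_Z$, it suffices to prove (i) and (iii) for $\Phi_Z$.

Suppose the $\psi_x$, $x\in Z$, are conditionally independent. By Hoeffding's inequality, outside a negligible event $\Phi_Z$ then differs from its conditional mean by at most

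$$CR^{-1/8}\ell^4\rho/L\le C\ell^{-2}L^{-1/8}=o(\theta). \tag{3.8}$$

(i) Condition on the spins outside the boxes $B_\rho(x)$, $x\in Z$. The $\psi_x$ become independent, with means at most $\langle\psi\rangle^+_{\beta,\rho}$ in absolute value. The monotone coupling of the plus and minus measures gives $\langle\psi\rangle^+_{\beta,\rho}\le\sum_{y\in B}\langle\sigma_y\rangle^+_{\beta,\rho}$. This is negligible by (3.4), since $\eta\rho\ge\ell^8$. Now use (3.8).

(ii) By (3.4), outside a negligible event no dual path crosses any of the annuli. There is then an FK-open circuit at every $x$. By the intersection property these circuits lie in one cluster, so they all receive the same spin.

(iii) Let $\nu=\langle\cdot\rangle^+_{\beta,\rho}$. Obtain $\nu_0$ from $\nu$ by lowering to $\beta_c$ the couplings of the edges touching $B$. Lemma 3.5, Griffiths' inequality and F1 give

$$\nu_0(\psi)=\nu_0(\sigma_0)\ge\langle\sigma_0\rangle^+_{\beta_c,\rho}\ge c\ell^2L^{-1/8}.$$

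The symmetrized relative entropy of $\nu$ and $\nu_0$ is $(\beta-\beta_c)(\nu(U_B)-\nu_0(U_B))$. By Lemma 3.4(i), this is at most $C\eta^2R^2\ell\le C\ell^{-111}$. Pinsker's inequality gives $|\nu(\psi)-\nu_0(\psi)|\le CR^{-1/8}\ell^{-55}=o(\theta)$. Hence $\nu(\psi)\ge3\theta$.

On $\{s=1\}$ there is a plus circuit at every $x\in Z$. Condition on the outermost such circuits and on the spins outside them. The interiors then carry independent Ising measures with plus boundary condition. By monotonicity in the domain, each $\psi_x$ has conditional mean at least $\nu(\psi)$. So $\mu_\beta(s=1,\Phi_Z<2\theta)$ is negligible by (3.8). Spin-flip symmetry and (ii) finish the proof. ∎

We can now define the test function. Let $F$ be the odd function that is $0$ on $[0,\theta]$, is $1$ on $[2\theta,\infty)$, and is linear in between. Let $\chi$ equal $1$ below $u(\beta_0+1)$, equal $0$ above $u(\beta_0+2)$, and be linear in between. With $u_\pm=u(\beta_c\pm2\eta)$, set

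$$\phi=\begin{cases}0,&U<u_-,\\ F(\Phi),&u_-\le U\le u_+,\\ \chi(U)\,s,&U>u_+ .\end{cases} \tag{3.9}$$

The energy changes quickly, so a sharp cutoff in $U$ would normally make a function fast. Here the two definitions that meet at each cutoff agree with overwhelming probability. For a distribution $\pi$, let

$$\mathcal D_\pi(g)=\sum_{\{\sigma,\sigma^v\}}\min\big(\pi(\sigma),\pi(\sigma^v)\big)\big(g(\sigma^v)-g(\sigma)\big)^2 .$$

**Lemma 3.7.** *If $\pi(\sigma)$ is a function of $U(\sigma)$, then $\mathcal D_\pi(\phi)\le C\ell^{20}/L^2$.*

**PROOF:** Call $\sigma$ *bad* if one of the following holds:

- $|U-u_-|\le8$ and $F(\Phi)\ne0$;
- $|U-u_+|\le8$ and $F(\Phi)\ne s$;
- $u_+-8\le U\le u(\beta_0+2)+8$ and $s=0$.

Since $u'\ge cL^2$, each value $E$ in one of these ranges equals $u(\beta)$ for some $\beta\le\beta_0+3$ covered by the corresponding part of Lemma 3.6. Lemma 3.4(ii) gives $\mu_\beta(U=E)\ge e^{-C\ell^6}$. So the bad set is negligible under every $\lambda_E$, and hence under $\pi$. Pairs with a bad member therefore make a negligible contribution to $\mathcal D_\pi(\phi)$.

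Consider a pair with no bad member. If one member has $U<u_-$, then $\phi$ vanishes at both. If one member has $U>u_+$, then $\phi=\chi(U)s$ at both. In that case either $\chi(U)$ vanishes at both, or the two values of $s$ are equal by (3.7). So $\phi$ changes by at most $C/L^2$, and all such pairs together contribute at most $C/L^2$.

The remaining pairs lie in $\{u_-\le U\le u_+\}$. They contribute at most $\theta^{-2}\max_{u_-\le E\le u_+}\lambda_E(\Gamma\Phi)$. Each spin affects at most $CR^2$ of the $\psi_x$. The Cauchy–Schwarz inequality, translation invariance, and Lemmas 3.4(iii) and 3.5 give

$$\lambda_E(\Gamma\Phi)\le CR^2L^{-2}\lambda_E(\Gamma\psi)\le CL^{-2}R^{-1/4}.$$

Finally, $\theta^{-2}R^{-1/4}\le C(L/R)^{1/4}\le C\ell^{20}$. ∎

**Lemma 3.8.** *Under $\mu_{\beta_0}$, we have $\operatorname{Cov}(m,\phi)^2\ge c\operatorname{Var}(m)$. If $\beta_0=\beta_c$, then also $\operatorname{Cov}(|m|,|\phi|)^2\ge c\operatorname{Var}(|m|)$.*

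**PROOF:** First let $\beta_0=\beta_c$. By Lemma 3.5, $\sigma_x-\psi_x$ and $\sigma_y-\psi_y$ are orthogonal when $\|x-y\|>4R+2$. For other pairs, FKG gives $\mu_c(\sigma_x\psi_y)\ge0$, so their inner product is at most $\mu_c(\sigma_x\sigma_y)+CR^{-1/4}$. By (3.3),

$$\mu_c\big((m-\Phi)^2\big)\le CR^{7/4}L^{-2}=o(\theta^2).$$

Together with (3.5), this shows that $\|\phi-F(m)\|_{L^2(\mu_c)}=o(1)$. Since $\mu_c(m^2)=8\theta^2$, it suffices to bound both covariances below by $c\theta$ with $F(m)$ in place of $\phi$.

Lebowitz's inequality gives $\mu_c(m^4)\le3\mu_c(m^2)^2$. The Paley–Zygmund inequality then gives $\mu_c(|m|\ge2\theta)\ge1/12$, so $\operatorname{Cov}(m,F(m))\ge\theta/6$. Since $|F(m)|$ is a nondecreasing function of $|m|$, we also have

$$\operatorname{Cov}(|m|,|F(m)|)\ge\theta\,\mu_c(|m|\ge2\theta)\,\mu_c(|m|\le\theta).$$

To bound the last factor, let $\mathcal S$ be the event that all FK clusters have diameter at most $\gamma L$. By F2 and FKG, applied to a grid of dual crossings, $\Pr(\mathcal S)\ge c(\gamma)>0$. Since $\mathcal S$ is decreasing, FKG and (3.3) give

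$$\mathbb E[m^2\mid\mathcal S]\le L^{-2}\sum_{\|y\|\le\gamma L}\mu_c(\sigma_0\sigma_y)\le C\gamma^{7/4}L^{-1/4}\le\theta^2/2$$

for a small fixed $\gamma$. Hence $\mu_c(|m|\le\theta)\ge c(\gamma)/2$.

Now let $\beta_0>\beta_c$, and let $m^*>0$ be the spontaneous magnetization. By (3.5), $\phi=s$ outside a negligible event. Condition on the outermost plus circuit at $0$ and the spins outside it. The conditional mean of $\sigma_0$ is at least $m^*$, and $\{s=1\}$ is increasing. So FKG gives $\mu_{\beta_0}(\sigma_0;s=1)\ge m^*\mu_{\beta_0}(s=1)$. By symmetry and Lemma 3.6(ii), $\operatorname{Cov}(m,\phi)\ge m^*-o(1)$. Also $\operatorname{Var}(m)\le1$. ∎

**PROOF of Theorem 3.1:** If $P_i$ is a single-spin kernel, reversibility and Lemma 3.7 give

$$\langle\phi,(I-P_i)\phi\rangle_i\le L^{-2}\mathcal D_{\pi_i}(\phi)\le C\ell^{20}L^{-4}.$$

At a level exempted in (C), the left side is at most $2\pi_i(\phi^2)\le2\pi_i(U\ge u_-)$, which is negligible by (3.5). The same bounds hold for $|\phi|$.

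By (3.1), both $\max_i\mathcal I_i(\phi)$ and $\max_i\mathcal I_i(|\phi|)$ are at most $C\kappa^{-1}\ell^{20}L^{-4}$. Lemmas 3.2 and 3.8 now give

$$V(f)\ge c\kappa L^4\ell^{-20}\operatorname{Var}_{\pi_0}(f)$$

for $f=m$, and also for $f=|m|$ when $\beta_0=\beta_c$. The bounds on $\tau$ follow from (2.2). Lemma 3.3 gives the statements about particular algorithms. ∎

**Remark.** The bound for $|m|$ uses R2 only for the even function $|\phi|$. Reversing all spins preserves the corresponding tilted distributions. So this bound still holds if random global spin reversals are added to the algorithms.

## 4 Applying the Results to the Ising Simulation

### 4.1 Metropolis moves on a fixed ladder

Hua and Kou used Boltzmann distributions at five temperatures that did not depend on $L$. We first check (A) for Metropolis moves.

**Lemma 4.1.** *The random-site Metropolis kernel for $\mu_\beta$, $\beta>0$, satisfies (A) with $\kappa=(1-e^{-4\beta})/7$.*

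**PROOF:** Let $M_v$ be the Metropolis update at $v$, and put $A_v=\mu_\beta(g\,(I+M_v)g)$ and $a=1-e^{-4\beta}$. On each pair $\{\sigma,\sigma^v\}$, the eigenvalues of $M_v$ are $1$ and $-e^{-2\beta|\Sigma_v|}$. Therefore

$$A_v\ge a\,\mu_\beta(g^2;\Sigma_v\ne0)+\tfrac12\mu_\beta\big((g(\sigma)+g(\sigma^v))^2;\Sigma_v=0\big).$$

Let $w$ be adjacent to $v$. If $\Sigma_v=\Sigma_w=0$ at $\sigma$, then $\sigma^w$ has the same probability as $\sigma$ and has $\Sigma_v\ne0$. On this event use $g(\sigma)^2\le2(g(\sigma)+g(\sigma^w))^2+2g(\sigma^w)^2$. We obtain $\mu_\beta(g^2)\le(3A_v+4A_w)/a$. Averaging over ordered adjacent pairs gives $I+P\ge(a/7)I$. ∎

For a fixed ladder we can compare directly with the Metropolis algorithm, without knowing its exponent.

**Theorem 4.2.** *Let $\pi_i=\mu_{\beta_i}$, where $\beta_c=\beta_0>\beta_1>\dots>\beta_K>0$ do not depend on $L$, and let the $P_i$ be random-site Metropolis kernels. Then every regular scheme satisfies $\tau(m)\ge(1-o(1))\tau_{MH}(m)$ as $L\to\infty$, where $\tau_{MH}$ refers to the single chain $P_0$.*

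**PROOF:** Constants here may depend on the ladder. Let $\phi_0=m+2\sum_{t\ge1}P_0^tm$. The asymptotic variance of the single chain is

$$V_0=\operatorname{Cov}_{\pi_0}(m,\phi_0)=\mathcal I_0(\phi_0)\ge\kappa\operatorname{Var}_{\pi_0}(m)/2\ge cL^{-1/4}.$$

The torus has cut-width $O(L)$, so the spectral gap of $P_0$ is at least $e^{-CL}$ (Berger, Kenyon, Mossel, and Peres, 2005). With Lemma 4.1 and $\min\pi_0\ge e^{-CL^2}$, this bounds the mixing time, and hence $\max|\phi_0|$, by $e^{CL}$.

Put $\phi_1=\phi_0\mathbf 1\{U\ge u((\beta_0+\beta_1)/2)\}$. By (3.5), the norms $\|\phi_1-\phi_0\|_{L^2(\pi_0)}$ and $\|\phi_1\|_{L^2(\pi_i)}$, $i\ge1$, are at most $e^{-cL^2}$. So $\operatorname{Cov}_{\pi_0}(m,\phi_1)$ and $\max_i\mathcal I_i(\phi_1)$ both equal $(1+o(1))V_0$. Apply Lemma 3.2. ∎

### 4.2 The reported exponent

The value 0.678 came from a statistic $\hat\tau$, the sum of the sample autocorrelations of $m(X^0_t)$ over a window of lags. For the EE sampler this statistic need not estimate $\tau$.

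**Proposition 4.3.** *Take $K=1$, $\pi_0=\mu_c$, $\pi_1=\mu_{\beta_c-L^{-2}}$, any energy rings, and random-site Metropolis kernels. For every fixed window, $\hat\tau$ converges in probability as $n\to\infty$ to a number at most $e^4/p_{ee}$.*

**PROOF:** Fix a lag $k$, and let $\mathcal F_t$ be generated by all of $X^1$ and by $X^0_0,\dots,X^0_t$. The centered variables

$$m(X^0_t)\big(m(X^0_{t+k})-\mathbb E[m(X^0_{t+k})\mid\mathcal F_t]\big)$$

are uncorrelated at time separations greater than $k$. By (3.2), $\mathbb E[m(X^0_{t+k})\mid\mathcal F_t]-(S^0)^km(X^0_t)\to0$ in mean. Using (3.2) again, the sample autocorrelations converge to those of the stationary chain $S^0$.

Under $S^0$, the configurations $y$ and $-y$ are proposed and accepted with equal probability. So on odd functions the jump acts as multiplication by $1-a(x)$, where $a(x)$ is the acceptance probability at $x$. Since $|U|\le2L^2$, we have $a(x)\ge e^{-4}$. Thus $S^0$ has norm at most $1-p_{ee}e^{-4}$ on odd functions. Summing a geometric series gives the bound. ∎

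With one sweep per iteration, this sampler has bounded $\hat\tau$, while Theorem 3.1 gives $\tau\ge cL^2/(\log L)^{20}$. A fixed window sees the stored states as a source of fresh samples and misses the error that they all share.

The proof suggests that $\hat\tau$ mostly records the waiting time between accepted jumps. Table 1 compares the two using the published data, counting one iteration as one sweep. They agree to within 15%. This is only a numerical observation, and our asymptotic theorems make no claim about these lattice sizes.

**Table 1.** Values reported by Hua and Kou (2011) for the coldest chain, and the mean time between accepted jumps ($p_{ee}=0.05$).

| $L$ | 24 | 32 | 48 | 64 | 80 | 96 |
|---|---|---|---|---|---|---|
| Acceptance rate $a$ | 0.88 | 0.84 | 0.73 | 0.59 | 0.50 | 0.40 |
| Reported $\hat\tau$ | 19.9 | 23.9 | 31.0 | 37.5 | 44.2 | 51.5 |
| $1/(p_{ee}a)$ | 22.7 | 23.8 | 27.4 | 33.9 | 40.0 | 50.0 |

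## 5 Conclusion

Under Assumptions (A)–(C), the EE sampler and the standard tempering algorithms have dynamic exponent at least 2 on the two-dimensional Ising model, in the sense of (2.2). This holds however they are tuned, and even if exact samples are available slightly above the critical temperature. On a fixed ladder of Boltzmann distributions with Metropolis moves, the EE sampler is asymptotically no more efficient for the critical magnetization than the Metropolis algorithm.

Two questions remain. We do not know whether the comparison with the Metropolis algorithm extends to ladders that depend on $L$. Also, our bounds take the run length to infinity before the lattice size, and a bound with exponent 2 for short runs far from equilibrium would need a different argument.
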